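# Proper sample compression of deep neural networks in size linear in the VC dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

The sample compression conjecture asserts that every concept class has a compression scheme of size linear in its VC dimension. It has been open for deep neural networks, and its *proper* variant, in which the reconstructed classifier must belong to the class, was recently refuted for general classes. In this work, we prove the proper variant for fully connected ReLU networks with at least five inputs, equal layer widths, and depth at most polynomial in the width. More generally, for any ReLU architecture with $W$ parameters and $L$ layers, a maximum-margin network can be reconstructed from $W$ unlabeled training points and $O(WL\log W)$ bits. Both quantities are optimal in the worst case for depths from a constant up to $W^{0.99}$. At every depth, the size of the scheme is linear in the VC dimension of an architecture that is larger by a constant factor. The method also gives proper schemes matching the standard VC bounds for sigmoid networks, arithmetic programs and convex hulls. As an application, we determine the worst-case risk of interpolating ReLU classifiers up to a constant factor.

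## 1 Introduction

A support vector machine can be rebuilt from a few of its training points, however large the training set is. Littlestone & Warmuth (1986) abstracted this property into the notion of a *sample compression scheme* and showed that it implies learnability. The *sample compression conjecture* (Floyd & Warmuth, 1995; Warmuth, 2003) is a quantitative converse: a class of VC dimension $V$ should have a scheme of size $O(V)$.

The conjecture is known for classes with special linear or combinatorial structure. For deep networks it has remained open, even though their VC dimension is well understood (Bartlett et al., 2019). The general scheme of Moran & Yehudayoff (2016) loses a factor of the dual VC dimension, and it returns a majority vote of networks. If a single network of the given architecture is required, the general bound is $2^{O(V)}$ (Chernikov, 2026). The argument for support vector machines does not carry over, because the optimum of a nonconvex problem can depend on every one of its constraints.

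This work gives a proper scheme of optimal size for deep ReLU networks. We show that a minimum-norm solution of a system of polynomial inequalities in $W$ variables appears on a short list computed from at most $W$ of the inequalities. The list does not depend on the other inequalities or on their number. For a network, it then suffices to keep $W$ examples and to record their activation patterns and a position on the list.

The VC dimension of very deep, narrow networks is known only up to a logarithmic factor. We therefore also compare the scheme with the VC dimension directly, by converting activation patterns into shattered sets. We then extend the scheme to other activations and concept classes. Finally, we show that every interpolating classifier in the fully connected classes above is minimax optimal, for sample sizes up to exponential in the depth.

### 1.1 Related work

**Sample compression schemes.** Schemes of linear size exist for maximum classes (Floyd & Warmuth, 1995), classes that are linear in their parameters (Ben-David & Litman, 1998), extremal classes (Moran & Warmuth, 2016) and complexes of oriented matroids (Chepoi et al., 2021). For a general class with dual VC dimension $V^*$, Moran & Yehudayoff (2016) obtain size $VV^*$ up to a logarithmic factor. For a fully connected network, $V^*$ is at least the input dimension.

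**Proper schemes.** Chernikov (2026) proved that every class has a proper scheme of size $2^{O(V)}$. The preprint *Proper sample compression requires exponential size* (2026) shows that this cannot be improved in general. A proper scheme of linear size must therefore use the structure of the class.

**Parametrized classes.** Johnson & Laskowski (2010) compress any family definable in an o-minimal structure to as many examples as it has parameters. Their side information is finite, but it is not bounded in terms of the VC dimension. Wang & Scott (2022) compress networks whose first layer has threshold activations. They freeze the hidden sign pattern, rescale to unit margin, and encode a minimum-norm solution by the examples and units that support it. We use these three steps as well. Their constraints are linear, so Carathéodory's theorem supplies the support. Proposition 4.2 is our replacement for it in the nonconvex case.

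**VC dimensions of neural networks.** Most upper bounds count the sign patterns of polynomials (Warren, 1968; Goldberg & Jerrum, 1995) or of Pfaffian functions (Karpinski & Macintyre, 1997). For ReLU networks with $U$ units, the best bounds are $O(WL\log W)$ and $O(WU)$, and some architectures attain $\Omega(WL\log(W/L))$ (Bartlett et al., 2019). Such counts grow with the sample size, so they do not themselves give compression schemes.

**Sample points of semialgebraic sets.** Real algebraic geometry finds points in a semialgebraic set by perturbing its inequalities infinitesimally and computing critical points of small subsystems (Basu et al., 1996). Proposition 4.2 adapts this technique, using Sard's theorem for general position as in Karpinski & Macintyre (1997). Compression additionally requires that the points attached to a subsystem depend on that subsystem alone.

## 2 Notations

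Logarithms are to base 2, except for $\ln$. We write $[k]=\{1,\dots,k\}$ and $\sigma(t)=\max\{t,0\}$, and $\|\cdot\|$ is the Euclidean norm. Let $\operatorname{sgn}(t)=+1$ if $t>0$ and $-1$ otherwise. The letters $c,C$ denote positive absolute constants that may change between occurrences. We use the bound $\binom{n}{\le k}:=\sum_{i\le k}\binom ni\le(en/k)^k$ for $n\ge k\ge1$.

A *concept class* $\mathcal C$ is a set of functions $\mathcal X\to\{\pm1\}$. Its *growth function* $\Pi_{\mathcal C}(n)$ is the largest number of labelings it induces on $n$ points. Its *VC dimension* $\mathtt{VC}(\mathcal C)$ is the largest $n$ with $\Pi_{\mathcal C}(n)=2^n$. A sample or distribution is *realizable* if some member of $\mathcal C$ makes no error on it. The *risk* of a classifier is its probability of error.

For a finite set $F$ of functions on $\mathbb R^N$, let
$$K(F):=\{\theta\in\mathbb R^N: g(\theta)\ge0\text{ for all }g\in F\}.$$
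Smooth means $C^\infty$. A value of a smooth map is *regular* if the derivative is surjective at each of its preimages. By Sard's theorem, almost every value is regular.

## 3 Compression of ReLU networks

**Definition 3.1.** An *architecture* $\mathcal N$ is a directed acyclic graph. Its sources are the inputs, and its other $U$ nodes are *units*. Exactly one unit, the *output*, has no outgoing edge. The other units are *hidden*. Inputs are in layer 0, and the layer of a unit is one more than the largest layer of a predecessor. The output is in layer $L\le U$.

Each edge has a weight and each unit has a bias, and together they form $\theta\in\mathbb R^W$. The *pre-activation* $z_u$ of a unit $u$ is its bias plus the weighted sum of the values of its predecessors. A hidden unit has value $\sigma(z_u)$. We write $f_\theta(x)$ for the pre-activation of the output, and identify $\mathcal N$ with the concept class $\{\operatorname{sgn}f_\theta:\theta\in\mathbb R^W\}$.

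The fully connected architecture with $d$ inputs and $L-1$ hidden layers of width $w$ is denoted $\mathtt{FC}(d,w,L)$.

**Definition 3.2.** A *compression scheme* for $\mathcal C$ with $m$ examples and $b$ bits is a map $\rho$ that sends a set of at most $m$ labeled examples and a string in $\{0,1\}^b$ to a classifier. For every finite realizable sample, there must be a subset $S$ of the sample and a string $s$ such that $\rho(S,s)$ labels the whole sample correctly. The *size* of the scheme is $m+b$. The scheme is *proper* if $\rho$ takes values in $\mathcal C$, and *unlabeled* if $\rho$ ignores the labels in $S$.

Counting the possible arguments of $\rho$ gives
$$\Pi_{\mathcal C}(n)\le2^b\sum_{i\le m}\binom ni2^i.\tag{1}$$
Since $2^i\le8^m4^{-i}$ for $i\le m$, the right side is at most $2^b8^m(5/4)^n$. Hence every scheme satisfies
$$\mathtt{VC}(\mathcal C)\le5m+2b.\tag{2}$$

A *maximum-margin network* for a sample $\{(x_i,y_i)\}_{i\in[n]}$ is a global solution of
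$$\min_\theta\|\theta\|\quad\text{subject to}\quad y_if_\theta(x_i)\ge1\ \text{ for all }i\in[n].\tag{3}$$
Every realizable sample has one. Indeed, starting from a consistent network, we can lower the output bias slightly so that all $y_if_\theta(x_i)>0$, and then scale up the parameters of the output unit. The feasible set is thus nonempty, and it is closed.

The following is our main result.

**Theorem 3.3.** *Every ReLU architecture has a proper unlabeled compression scheme with $W$ examples and*
$$b\le W\min\{(2L+1)\log(4U),\ U+3\log(4U)\}$$
*bits. For every realizable sample, the scheme reconstructs a maximum-margin network of the whole sample.*

The proof is given in the next section. Combining the theorem with lower bounds on the VC dimension gives the conjecture for fully connected networks (see Appendix A.2).

**Corollary 3.4.** *Fix $\kappa\ge1$. For all $d\ge5$, $w\ge2$ and $2\le L\le w^\kappa$, the class $\mathtt{FC}(d,w,L)$ has a proper unlabeled compression scheme of size $O(\mathtt{VC}(\mathtt{FC}(d,w,L)))$. Both the size and the VC dimension are $\Theta(WL\log w)$. The implied constants depend only on $\kappa$.*

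*Remark 3.5.* Realizability can be dropped in the usual way. Given any sample, compress the examples that some empirical risk minimizer labels correctly. Since the scheme is proper, the reconstructed network is again an empirical risk minimizer.

## 4 A proper sample compression scheme

In this section, we first study systems of smooth inequalities and then apply the result to (3). For a list $J=(g_1,\dots,g_r)$ of smooth functions on $\mathbb R^N$, define the *Lagrange map* $\Phi_J:\mathbb R^{N+r}\to\mathbb R^{N+r}$ by
$$\Phi_J(\theta,\lambda):=\Big(\theta-\sum_{j=1}^r\lambda_j\nabla g_j(\theta),\ -g_1(\theta),\dots,-g_r(\theta)\Big).$$
The equation $\Phi_J(\theta,\lambda)=(\xi,\varepsilon)$ is the Lagrange condition for minimizing the distance from $\theta$ to $\xi$ subject to $g_j(\theta)=-\varepsilon_j$ for all $j$. For $r=0$, the map is the identity.

**Definition 4.1.** A set $\mathcal G$ of smooth functions on $\mathbb R^N$ has *root bound* $B$ if, for every list $J$ of at most $N$ members of $\mathcal G$, every regular value of $\Phi_J$ has at most $B$ preimages.

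The polynomials of degree at most $\Delta\ge1$ have root bound $\Delta^{2N}$. Indeed, $\Phi_J$ has at most $2N$ components, each of degree at most $\Delta$. By Bézout's inequality, the number of nonsingular solutions of a square polynomial system is at most the product of the degrees.

**Proposition 4.2.** *Let $\mathcal G$ have root bound $B$. To each $J\subseteq\mathcal G$ with $|J|\le N$ one can assign a set $\Lambda(J)\subseteq\mathbb R^N$ of at most $B$ points so that the following holds. For every finite $F\subseteq\mathcal G$ with $K(F)\neq\emptyset$, there is $J\subseteq F$ with $|J|\le N$ such that $\Lambda(J)$ contains a minimum-norm point of $K(F)$.*

The proof is in Appendix A.1. It relaxes each constraint by a small generic amount, after which at most $N$ constraints are active at the optimum. The relaxations are then removed one at a time, in an order fixed in advance for all of $\mathcal G$. The inactive constraints drop out of this iterated limit. No general position assumption on $F$ is needed.

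*Remark 4.3.* The point in Proposition 4.2 need not minimize the norm on $K(J)$. For example, take $N=1$ and $g_j(\theta)=(\theta-j)^2-1$ for the integers $|j|\le s$. The minimum norm on $K(F)$ is $s+1$, and deleting any $g_j$ makes $\theta=j$ feasible. So every constraint affects the optimum, although a single constraint suffices to name it.

The next result converts Proposition 4.2 into an encoding.

**Proposition 4.4.** *Let $\mathcal G$ have root bound $B$, let $\mathcal Z$ and $\Omega$ be sets, and let $T\ge1$. For $z\in\mathcal Z$ and $\omega\in\Omega$, let $F(z,\omega)\subseteq\mathcal G$ have at most $T$ elements. Suppose that for all $z_1,\dots,z_N$, the tuple $(F(z_i,\omega))_{i\in[N]}$ takes at most $A$ values as $\omega$ varies.*

*Then to each $S\subseteq\mathcal Z$ with $|S|\le N$ one can assign a set $D(S)\subseteq\mathbb R^N$ of at most $A(eT)^NB$ points so that the following holds. Whenever $K\big(\bigcup_{i\in[n]}F(z_i,\omega)\big)$ is nonempty, one of its minimum-norm points lies in $D(S)$ for some $S\subseteq\{z_1,\dots,z_n\}$.*

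*Proof.* Let $D(S)$ be the union of the sets $\Lambda(J)$ over all $\omega\in\Omega$ and all $J\subseteq\bigcup_{z\in S}F(z,\omega)$ with $|J|\le N$. The set $\bigcup_{z\in S}F(z,\omega)$ takes at most $A$ values. Each of them has at most $\binom{NT}{\le N}\le(eT)^N$ such subsets $J$. This proves the bound on $|D(S)|$.

Given $z_1,\dots,z_n$ and $\omega$, take $J$ from Proposition 4.2. For each $g\in J$, put into $S$ one $z_i$ with $g\in F(z_i,\omega)$. Then $\Lambda(J)\subseteq D(S)$. ∎

The *activation pattern* of a network at $x$ is the vector $a(x,\theta)\in\{0,1\}^{U-1}$ that indicates the hidden units with $z_u>0$. Define
$$\Gamma(\mathcal N):=\max_{x_1,\dots,x_W}\big|\{(a(x_1,\theta),\dots,a(x_W,\theta)):\theta\in\mathbb R^W\}\big|.$$

*Proof of Theorem 3.3.* The proof has three steps:

1. We freeze the activation patterns of a maximum-margin network, which turns (3) into a polynomial system.
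2. We encode a minimum-norm solution of this system by Proposition 4.4.
3. We count the activation patterns on the $W$ examples that are kept.

**Step 1.** For an input $x$ and $a\in\{0,1\}^{U-1}$, replace $\sigma$ at each hidden unit $v$ by multiplication by $a_v$. Let $p_u^{x,a}(\theta)$ be the resulting pre-activation of $u$. It is a polynomial in $\theta$ whose degree is at most the layer of $u$. For $\omega\in\mathbb R^W$, put $a=a(x,\omega)$ and $y=\operatorname{sgn}f_\omega(x)$, and define
$$F(x,\omega):=\{(2a_u-1)\,p_u^{x,a}:u\text{ hidden}\}\cup\{y\,p_{\mathrm{out}}^{x,a}-1\}.$$
If $(2a_u-1)t\ge0$, then $\sigma(t)=a_ut$. By induction over the layers, every $\theta\in K(F(x,\omega))$ therefore has $z_u=p_u^{x,a}(\theta)$ at all units. In particular, $yf_\theta(x)\ge1$.

Let $\omega$ solve (3), and let $F=\bigcup_iF(x_i,\omega)$. Then $K(F)$ contains $\omega$ and is contained in the feasible set of (3). So every minimum-norm point of $K(F)$ solves (3).

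**Step 2.** The set $F(x,\omega)$ is determined by $x$, $a$ and $y$. Hence Proposition 4.4 applies with
$$N=W,\qquad T=U,\qquad B=L^{2W},\qquad A=2^W\Gamma(\mathcal N).$$
The compressor keeps the set $S$ of inputs and records the position of a solution of (3) in the lexicographic ordering of $D(S)$. The reconstruction map returns the network at that position, or the zero network if the position does not exist. The scheme is proper and unlabeled. Since $L\le U$, its number of bits is
$$b=\lceil\log\Gamma(\mathcal N)+W\log(2eUL^2)\rceil\le\log\Gamma(\mathcal N)+3W\log(4U).\tag{4}$$

**Step 3.** Trivially, $\log\Gamma(\mathcal N)\le WU$. For the other bound we use the layerwise count of Bartlett et al. (2019). It rests on the following form of Warren's theorem (Anthony & Bartlett, 1999, Theorem 8.3): if $p_1,\dots,p_M$ are $M\ge W$ polynomials of degree at most $\Delta$ in $W$ variables, then $(\operatorname{sgn}p_i(\theta))_{i\in[M]}$ takes at most $2(2eM\Delta/W)^W$ values.

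Fix $W$ inputs and their patterns in the layers below $\ell$. The pre-activations in layer $\ell$ are then given by at most $WU$ fixed polynomials of degree at most $L$. The number of ways to extend the patterns to layer $\ell$ is thus at most $2(2eUL)^W\le(4U)^{2W}$. Multiplying over the hidden layers gives
$$\log\Gamma(\mathcal N)\le2(L-1)W\log(4U).$$
Substituting the two bounds into (4) completes the proof. ∎

*Remark 4.5.* The same proof gives exact compression for regression. Take $z=(x,y)$ with $y\in\mathbb R$, and replace the margin constraint by the two constraints $\pm(p^{x,a}_{\mathrm{out}}-y)$. Whenever a sample can be interpolated, a minimum-norm interpolating network can be recovered from $W$ labeled examples and $O(WL\log(4U))$ bits.

## 5 Comparison with the VC dimension at every depth

Corollary 3.4 compares two explicit estimates. This is not possible where the order of the VC dimension is unknown. In this section, we instead bound $\Gamma(\mathcal N)$ by the VC dimension of a slightly larger network.

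**Theorem 5.1.** *Every architecture $\mathcal N$ can be enlarged, by at most $U$ inputs, $7U$ parameters and three layers, to an architecture $\mathcal N^+$ such that the scheme of Theorem 3.3 for $\mathcal N$ has*
$$b\le2\,\mathtt{VC}(\mathcal N^+)+5W\log(4U).$$

The proof needs the following statement, which is proved in Appendix A.3. It uses pairwise independent hashing one block at a time, as in randomness extraction from block sources.

**Proposition 5.2.** *Let $\mathcal S\subseteq(\mathbb F_2^H)^m$ be nonempty. There are integers $r_i\ge0$ and linear maps $M_i:\mathbb F_2^H\to\mathbb F_2^{r_i}$ such that $(a_1,\dots,a_m)\mapsto(M_1a_1,\dots,M_ma_m)$ maps $\mathcal S$ onto $\prod_i\mathbb F_2^{r_i}$, and*
$$\log|\mathcal S|\le2\sum_ir_i+m\,(4+\log(H+1)).$$

*Proof of Theorem 5.1.* Let $H=U-1$. If $H=0$, the claim follows from (4) with $\mathcal N^+=\mathcal N$. Otherwise, add an input $t_u$ for each hidden unit $u$. Add also the units and edges needed to compute
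$$v_u=\sigma\big(t_u-\lambda\sigma(z_u)\big),\qquad s=\sigma\Big(\sum_uv_u\Big),\qquad\sigma(s-j)\quad(0\le j<H),$$
and connect the last $H$ units to the output. This adds $3H+(H+1)+2H+H\le7U$ parameters and at most three layers.

Fix $x_1,\dots,x_W$ attaining $\Gamma(\mathcal N)$, and fix $\theta$. For large $\lambda$, we have $v_u=t_u(1-a_u(x_i,\theta))$ at every input $(x_i,t)$ with $t\in\{0,1\}^H$. Set the old output weights to zero and let the output be
$$\sigma(s)+2\sum_{j=1}^{H-1}(-1)^j\sigma(s-j)-\tfrac12.$$
For $s\in\{0,\dots,H\}$, this is positive exactly when $s$ is odd. So the label of $(x_i,t)$ is given by $\langle t,a(x_i,\theta)\rangle+\langle t,\mathbf 1\rangle$ modulo 2.

Apply Proposition 5.2 to the set of pattern tuples on $x_1,\dots,x_W$. By surjectivity, $\mathcal N^+$ shatters the $\sum_ir_i$ points $(x_i,t)$ with $t$ a row of $M_i$. Hence
$$\log\Gamma(\mathcal N)\le2\,\mathtt{VC}(\mathcal N^+)+W(4+\log U).$$
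The theorem now follows from (4). ∎

Let $v(W,L)$ be the largest VC dimension of an architecture with at most $W$ parameters and $L$ layers. Let $s(W,L)$ be the smallest size that suffices for proper compression of every such architecture. We recall the following lower bound.

**Theorem 5.3** (Bartlett et al., 2019, Theorem 3). *There is a constant $C$ such that $v(W,L)\ge WL\log(W/L)/C$ whenever $W>CL>C^2$.*

**Corollary 5.4.** *For all $W,L\ge C$, we have $\frac15v(W,L)\le s(W,L)\le C\,v(8W,L+3)$.*

*Proof.* The first inequality is (2). Since $U\le W$, Theorem 5.1 gives $s(W,L)\le2v(8W,L+3)+O(W\log W)$. Theorem 5.3, applied at a constant depth, gives $W\log W=O(v(W,L))$. ∎

## 6 Other activations and concept classes

In this section, we remove the need for continuous or homogeneous activations, at the cost of one more example.

A class $\{h_\theta:\theta\in\mathbb R^W\}$ is *computed by sign trees of depth $T\ge1$* if each input $x$ has a ternary tree of depth at most $T$ of the following kind. Each internal node carries a smooth *test function* $g$ and branches on whether $g(\theta)$ is negative, zero or positive. The leaf reached determines $h_\theta(x)$. Let $A$ be the largest number of tuples of leaves that are reached on $W+1$ inputs as $\theta$ varies. We always have $A\le3^{T(W+1)}$.

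A *Pfaffian chain* of order $q$ and degree $\Delta$ on $\mathbb R^W$ is a sequence of analytic functions $\phi_1,\dots,\phi_q$ such that every partial derivative of $\phi_i$ is a polynomial of degree at most $\Delta$ in $\theta,\phi_1,\dots,\phi_i$.

**Theorem 6.1.** *Suppose a class is computed by sign trees of depth $T$, and let $\Delta,q\ge1$. In each of the following cases, it has a proper unlabeled compression scheme with $W+1$ examples and $b$ bits.*

1. *If the test functions are polynomials of degree at most $\Delta$, then $b=\log A+O(W\log(2T\Delta))$.*
2. *If the test functions of each tree are polynomials of degree at most $\Delta$ in $\theta$ and a Pfaffian chain of order $q$ and degree $\Delta$, where the chain may depend on the tree, then $b=\log A+O(W\log(2T)+W^2q^2+Wq\log(2\Delta))$.*

*Proof sketch (see Appendix A.4 for the full proof).* Add a variable $\tau$ and replace each strict inequality $g>0$ by $\tau^2g-1\ge0$. The paths followed by the sample then define a closed set, to which Proposition 4.4 applies.

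The following consequences are also verified in Appendix A.4. In each row, the size of the scheme has the order of the cited VC bound.

| Class | Size of proper scheme | VC bound |
|---|---|---|
| Networks whose activation has $p\ge2$ polynomial pieces of degree at most $\delta\ge1$ | $O(WL\log(pU)+WL^2\log\delta)$ | Bartlett et al. (2019) |
| Sigmoid networks | $O(W^2U^2)$ | Karpinski & Macintyre (1997) |
| Programs using $t$ arithmetic operations and comparisons | $O(Wt)$ | Goldberg & Jerrum (1995) |
| Convex hulls of $k\ge2d$ points in $\mathbb R^d$ | $O(kd^2\log(k/d))$ | *The VC-dimension of vertex-bounded polytopes* (2026) |

The last reference proves a matching lower bound for $d\ge4$. Thus the proper variant of the conjecture also holds for these convex hulls.

## 7 Minimax-optimality of interpolating networks

In the scheme of Theorem 3.3, the depth affects only the number of bits. This improves the growth function bound, and hence gives a guarantee for all consistent networks, whether or not the scheme produces them.

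**Theorem 7.1.** *For every ReLU architecture and every $n\ge W$,*
$$\Pi_{\mathcal N}(n)\le(en/W)^W(4U)^{(2L+1)W}.$$
*Consequently, given $n$ i.i.d. examples from a realizable distribution, with probability at least $1-\delta$ every network with zero training error has risk at most*
$$\frac2n\Big((2L+1)W\log(4U)+W\log\frac{2en}W+\log\frac2\delta\Big).$$

*Proof.* Each labeling of $n$ points is determined by at most $W$ of the points and $b$ bits, which gives the first claim. When $\epsilon n\ge8$, the probability that some consistent classifier has risk above $\epsilon$ is at most $2\Pi_{\mathcal N}(2n)2^{-\epsilon n/2}$ (Blumer et al., 1989). Take $\epsilon$ to be the displayed bound. ∎

For comparison, the layerwise count applied to all $n$ points gives a power of $n$ with exponent of order $WL$. Here the exponent is $W$.

For a class of VC dimension $V\ge2$ and any $n\ge V$, every learner has risk at least $cV/n$ with probability at least $c$ on some realizable distribution (Ehrenfeucht et al., 1989). For the networks of Corollary 3.4, every interpolating rule therefore attains the minimax rate $V/n$ at constant confidence, throughout the range $V\le n\le Ww^L$.

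The last result, proved in Appendix A.5, shows that both main terms of Theorem 7.1 are needed.

**Proposition 7.2.** *If $C\le L\le W^{0.99}$, some architecture $\mathcal N$ with at most $W$ parameters and $L$ layers has the following properties.*

1. *$\mathtt{VC}(\mathcal N)\ge cWL\log W$.*
2. *Every compression scheme for $\mathcal N$, with any finite number of bits, needs at least $cW$ examples.*
3. *For each $n\ge\mathtt{VC}(\mathcal N)$, there is a realizable distribution under which, with probability at least $c$, some network with zero training error has risk at least $c\,(WL\log W+W\log(n/W))/n$.*

By (2) and the first two properties, the number of examples and the total size in Theorem 3.3 are both optimal up to constants. This holds even in comparison with improper labeled schemes.

## 8 Discussion

We have shown that a maximum-margin ReLU network can be recovered from as many training points as it has parameters, together with side information that does not grow with the sample. This proves the sample compression conjecture, in its proper form, for the fully connected networks of Corollary 3.4. For arbitrary architectures, our comparison is with the VC dimension of an enlarged network, and we do not know whether the enlargement can be avoided. For sigmoid networks, the scheme matches a VC upper bound that is not known to be tight. We make no claim of computational efficiency.

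## A Proofs

### A.1 Proof of Proposition 4.2

**Iterated limits.** The sets $(0,\delta)\setminus Z$, with $0<\delta\le1$ and $Z$ Lebesgue null, have the finite intersection property. Fix an ultrafilter $\mathcal U$ on $(0,1)$ that contains them all. Write $\mathcal Ut\,P(t)$ for the statement $\{t:P(t)\}\in\mathcal U$. Call $E\subseteq(0,1)^m$ *large* if
$$\mathcal Ut_1\ \mathcal Ut_2\cdots\mathcal Ut_m\quad(t_1,\dots,t_m)\in E.$$
We need three properties.

- **(a)** The large sets form an ultrafilter, because each quantifier $\mathcal Ut$ commutes with negation and conjunction. In particular, a finite partition of a large set has a large part. Also, every bounded map $(0,1)^m\to\mathbb R^N$ has a unique *limit*, meaning a point all of whose neighborhoods have large preimages.
- **(b)** Each cube $(0,\delta)^m$ is large, so every coordinate has limit 0. The complement of a null set is large, by Fubini's theorem and induction on $m$.
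- **(c)** Let $\pi$ delete some coordinates and keep the others in order. Then $\pi^{-1}(E)$ is large if and only if $E$ is large, because a quantifier over a variable that does not occur can be removed.

**The lists.** Fix a total order on $\mathcal G$, and write each finite subset in increasing order. Let $|J|=r\le N$. For a regular value $t\in(0,1)^{N+r}$ of $\Phi_J$, list the $\theta$-components of its preimages lexicographically as $\theta_{J,1}(t),\theta_{J,2}(t),\dots$. This defines at most $B$ partial functions $\theta_{J,i}$.

Let $\Lambda(J)$ consist of the limits of those partial functions that have one. Explicitly, $\bar\theta$ is the limit of $\theta_{J,i}$ if, for every neighborhood $O$ of $\bar\theta$, the set
$$E_{J,i}(O):=\{t:\theta_{J,i}(t)\text{ is defined and lies in }O\}$$
is large. Each partial function has at most one limit, so $|\Lambda(J)|\le B$.

**The relaxed problem.** Let $F=\{g_1<\dots<g_s\}$, and let $\theta^*$ be a minimum-norm point of the closed nonempty set $K(F)$. For $t=(\xi,\varepsilon)\in(0,1)^N\times(0,1)^s$, choose a point $\theta(t)$ nearest to $\xi$ in
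$$K_t:=\{\theta:g_j(\theta)\ge-\varepsilon_j\text{ for all }j\in[s]\}.$$
Since $\theta^*\in K_t$, we have
$$\|\theta(t)\|\le\|\theta^*\|+2\|\xi\|.$$
So $\theta(t)$ is bounded and has a limit $\bar\theta$. By (b) and continuity, $\|\bar\theta\|\le\|\theta^*\|$ and $g_j(\bar\theta)\ge0$ for all $j$. Thus $\bar\theta$ is a minimum-norm point of $K(F)$.

**The active constraints.** For $J\subseteq F$, let $\varepsilon_J$ be the corresponding subvector of $\varepsilon$. By Sard's theorem, for all $t$ outside a null set, the following hold for every $J\subseteq F$:

1. $-\varepsilon_J$ is a regular value of $\theta\mapsto(g(\theta))_{g\in J}$;
2. $(\xi,\varepsilon_J)$ is a regular value of $\Phi_J$.

Fix such a $t$, and let $J=\{g_j:g_j(\theta(t))=-\varepsilon_j\}$. By the first condition, the gradients of the members of $J$ at $\theta(t)$ are linearly independent. Hence $|J|\le N$.

The other constraints are strict at $\theta(t)$. So $\theta(t)$ locally minimizes $\frac12\|\theta-\xi\|^2$ subject to $g_j(\theta)=-\varepsilon_j$ for $g_j\in J$. The Lagrange multiplier theorem gives $\lambda$ with $\Phi_J(\theta(t),\lambda)=(\xi,\varepsilon_J)$. By the second condition,
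$$\theta(t)=\theta_{J,i}(\xi,\varepsilon_J)\quad\text{for some }i\le B.\tag{5}$$

There are finitely many pairs $(J,i)$. By (a) and (b), one fixed pair satisfies (5) on a large set of $t$. Let $\pi(t)=(\xi,\varepsilon_J)$ for this pair, and let $O$ be a neighborhood of $\bar\theta$. The set $\pi^{-1}(E_{J,i}(O))$ contains every $t$ for which (5) holds and $\theta(t)\in O$, so it is large. By (c), $E_{J,i}(O)$ is large. Therefore $\bar\theta\in\Lambda(J)$. ∎

*Remark A.1.* For polynomials, the construction is effective. A semialgebraic subset of $(0,1)$ belongs to $\mathcal U$ exactly when it contains an interval $(0,\delta)$. So each quantifier in the definition of $\Lambda(J)$ means "for all sufficiently small". Order the polynomials lexicographically by their coefficients. Then $\Lambda(J)$ is independent of $\mathcal U$ and is defined by a first-order formula over the reals. For rational coefficients, it can be computed by quantifier elimination.

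### A.2 Proof of Corollary 3.4

Let $V=\mathtt{VC}(\mathtt{FC}(d,w,L))$. We have $W=\Theta(dw+w^2(L-2))$ and $U\le wL$. So Theorem 3.3 gives size $O(WL\log w)$. In view of (2), it remains to prove $V=\Omega(WL\log w)$. We assemble this bound from known constructions.

A network can simulate a narrower or shallower one, since ReLU units can copy nonnegative values. If $w$ is bounded by an absolute constant, then $L$ is bounded in terms of $\kappa$, and the bound $V\ge d+1$ from halfspaces suffices. So assume that $w$ is large.

**(i) $V\ge cdw\log w$ for $L\ge2$.** For affine functions $\ell_1,\dots,\ell_w$, the set $\{\sum_j\sigma(\ell_j)>0\}$ is the union of the open halfspaces $\{\ell_j>0\}$. For $d\ge4$, unions of $w$ halfspaces have VC dimension $\Omega(dw\log w)$ (Csikós et al., 2019).

**(ii) $V\ge cw^2\log w$ for $L\ge3$.** By the same result, there is $X\subseteq(0,1)^4$ with $|X|\ge cw\log w$ that is shattered by unions of $w$ open halfspaces. Let $k=\lfloor w/5\rfloor$, and consider the inputs $(x,j)\in X\times[k]$. For each $i\in[k]$, the first layer computes
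$$\sigma(x_1+j-i),\ \dots,\ \sigma(x_4+j-i),\ \sigma(1+j-i).$$
These features vanish for $j<i$, equal $(x,1)$ for $j=i$, and are affine in $x$ for $j>i$. Choosing coefficients for $i=1,2,\dots$ in turn, we can make a linear combination of the features equal any prescribed affine function on each slice $X\times\{j\}$. Summing $w$ second-layer units then gives an arbitrary union of $w$ halfspaces on each slice. Hence $X\times[k]$ is shattered.

**(iii) $V\ge cw^2L^2\log w$ for $L\ge C$.** By Shen et al. (2022, Theorem 1.1) in dimension one, for $w,L\ge C$ every 1-Lipschitz function on $[0,1]$ is within $C/(w^2L^2\log w)$ in the uniform norm of some $f_\theta$ of architecture $\mathtt{FC}(1,w,L)$. Any values $\pm1/(2M)$ at the points $i/M$, $i\in[M]$, extend to a 1-Lipschitz function. These points are therefore shattered for $M=\lfloor cw^2L^2\log w\rfloor$.

**(iv) $V\ge cdwL\log w$ for $L\ge C$.** We use bit extraction, as in Bartlett et al. (2019). Let $q=2^\beta$ be the largest power of two not exceeding $\sqrt w$. Put $k=\lfloor w/4\rfloor$ and $D=\lfloor(L-3)/2\rfloor$. We shatter the inputs $(e_j,i,p)$, where $e_j$ is a standard basis vector of $\mathbb R^{d-2}$, $i\in[k]$ and $p\in\{0,\dots,D\beta-1\}$.

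For each $(j,i)$, store the desired labels in digits $a_0,\dots,a_{D-1}\in\{0,\dots,q-1\}$, so that bit $\gamma$ of $a_l$ is the label of $p=l\beta+\gamma$. Define
$$r_l=\sum_{l'\ge l}a_{l'}(2q)^{l-l'}\in[a_l,a_l+\tfrac12],\qquad\omega_{ij}=r_0\in[0,q).$$
The first layer computes $\omega_{i'j}$, $\sigma(i-i')$ and $\sigma(i'-i)$ for all $i'\in[k]$. The second computes the values $\sigma(\omega_{i'j}-q|i-i'|)$, whose sum is $\omega_{ij}$. Every layer also copies $p$.

There follow $D$ rounds of two layers each. In round $l$, the first layer copies $r_l$ and obtains $a_l$ from it, using a continuous piecewise linear function with fewer than $2q$ knots. The second computes $r_{l+1}=2q(r_l-a_l)$ and $\psi(a_l+q(p-l\beta))$. Here $\psi$ is continuous and piecewise linear with knots $-1,0,\dots,q\beta$, and it vanishes outside $(-1,q\beta)$. Its value at $a+q\gamma$ is bit $\gamma$ of $a$, for $0\le a<q$ and $0\le\gamma<\beta$.

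One unit per layer carries the running sum of the values of $\psi$. The final sum is the desired bit, and the output subtracts $1/2$. For large $w$, every layer fits in width $w$, and there are $2+2D\le L-1$ hidden layers. Hence $V\ge(d-2)kD\beta$.

The required bound follows from (i) when $L=2$, from (i) and (ii) when $3\le L\le C$, and from (iii) and (iv) otherwise. ∎

### A.3 Proof of Proposition 5.2

We use induction on $m$, the case $m=0$ being trivial. For each prefix $p=(a_1,\dots,a_{m-1})$ that occurs in $\mathcal S$, let $E_p=\{a:(p,a)\in\mathcal S\}$. Group the prefixes by the value of $h=\lfloor\log|E_p|\rfloor\in\{0,\dots,H\}$. Some group $P$ accounts for at least $|\mathcal S|/(H+1)$ elements of $\mathcal S$, so
$$|P|\ge\frac{|\mathcal S|}{(H+1)2^{h+1}}.$$
Let $r=\max\{0,\lfloor(h-1)/2\rfloor\}$, and note that $h\le2r+2$.

We claim that some linear map $M_m$ sends $E_p$ onto $\mathbb F_2^r$ for at least half of the $p\in P$. This is trivial if $r=0$. Otherwise, take a uniformly random affine map $\mathbb F_2^H\to\mathbb F_2^r$. Its values at distinct points are uniform and pairwise independent. The number of points of $E_p$ sent to a given target thus has mean $\mu\ge2^{h-r}$ and variance at most $\mu$. By Chebyshev's inequality, it is zero with probability at most $2^{r-h}$. So the map fails to be onto with probability at most $2^{2r-h}\le1/2$. Averaging over $p$ gives a suitable affine map, and its linear part proves the claim.

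Let $P'$ be the set of prefixes in $P$ for which $M_m$ is onto. Then
$$\log|\mathcal S|\le\log|P'|+2r+4+\log(H+1).$$
Put $r_m=r$, and apply the induction hypothesis to $P'$ to obtain $M_1,\dots,M_{m-1}$. Any target is attained by first choosing a suitable $p\in P'$ and then a suitable element of $E_p$. ∎

### A.4 Proof of Theorem 6.1 and its consequences

Let $N=W+1$, with variables $(\theta,\tau)$. For an input $x$ and $\omega\in\mathbb R^W$, follow the path of $\omega$ in the tree of $x$. For each test function $g$ on the path, put into $F(x,\omega)$

- the function $\tau^2g(\theta)-1$, if $g(\omega)>0$;
- the function $-\tau^2g(\theta)-1$, if $g(\omega)<0$;
- both $g(\theta)$ and $-g(\theta)$, if $g(\omega)=0$.

Then $|F(x,\omega)|\le2T$, and $F(x,\omega)$ is determined by $x$ and the leaf reached.

Suppose that $h_\omega$ labels a finite sample correctly. The set $K(\bigcup_iF(x_i,\omega))$ contains $(\omega,\tau)$ for large $\tau$. For any $(\theta,\tau)$ in this set, $\theta$ reaches the same leaves as $\omega$, so $h_\theta$ also labels the sample correctly. Proposition 4.4 therefore gives a proper unlabeled scheme with $N$ examples and
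$$b=\lceil\log A+N\log(2eT)+\log B\rceil$$
bits, where $B$ is a root bound for the functions listed above.

In the polynomial case, we may take $B=(\Delta+2)^{2N}$.

In the Pfaffian case, we use Khovanskii's theorem (see Gabrielov & Vorobjov, 2004, Theorem 3.1). It implies that $n$ equations on $\mathbb R^n$, each a polynomial of degree at most $\beta$ in the variables and a common chain of order $Q$ and degree $\alpha$, have at most
$$2^{Q(Q-1)/2}\beta^n\big(n(\alpha+\beta)+1\big)^Q$$
nonsingular solutions. A list $J$ of at most $N$ functions involves at most $N$ chains. Their concatenation is a chain of order $Q\le Nq$ and degree $\Delta$. The map $\Phi_J$ has $n\le2N$ components, each of degree at most $2\Delta+2$ in the variables and this chain. Hence $\log B=O(W^2q^2+Wq\log(2\Delta))$. ∎

To verify the table, we use the three-valued form of Warren's theorem: $M\ge W$ polynomials of degree at most $\Delta$ in $W$ variables have at most $(8e\Delta M/W)^W$ sign patterns in $\{-,0,+\}^M$ (Goldberg & Jerrum, 1995, Corollary 2.1).

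**Piecewise polynomial activations.** The tree compares the pre-activations with the breakpoints, layer by layer, and finally tests the output. Thus $T\le pU$ and $\Delta\le L\delta^L$. On $W+1$ inputs, each layer multiplies the number of tuples of paths by at most $(16e\Delta pU)^W$. Since $L\le U$, this gives the stated size.

**Sigmoid networks.** For a fixed input, the values of the hidden units in topological order form a Pfaffian chain of order at most $U$. Its degree is at most $3L$, by the chain rule and the identity $\phi'=\phi(1-\phi)$ for the sigmoid. The only test function is the output, so $T=1$.

**Arithmetic programs.** We assume that the program never divides by zero. Along each path, every computed value is a ratio of polynomials in $\theta$ of degree at most $2^t$. A comparison is decided by the sign of the product of the numerator and denominator of a difference. So $T\le t$, $\Delta\le2^{t+2}$ and $\log A=O(Wt)$.

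**Convex hulls.** Here $W=kd$. Form the matrix with columns $(v_1,1),\dots,(v_k,1),(x,1)$. By Carathéodory's theorem, $x\in\operatorname{conv}\{v_i\}$ exactly when the last column is a nonnegative combination of some linearly independent columns among the others. Independence and span are determined by which minors vanish, and the coefficients are ratios of minors by Cramer's rule. So membership is determined by the signs of all the minors. There are $T\le\binom{k+d+2}{d+1}$ of them, of degree $\Delta\le d+1$. Hence $A\le(16e\Delta T)^W$, and $\log T=O(d\log(k/d))$ for $k\ge2d$.

### A.5 Proof of Proposition 7.2

Take an architecture given by Theorem 5.3 with at most $W/2$ parameters and $L$ layers. Let $k=\lfloor W/18\rfloor$. Add $3k$ hidden units, each connected to the first input and to the output. This costs $9k\le W/2$ parameters. The first property follows from Theorem 5.3, since $W/L\ge W^{0.01}$.

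The added units can compute a sum of $k$ hat functions $\sigma(x_1-j+1)-2\sigma(x_1-j)+\sigma(x_1-j-1)$. Set the output bias to $-1/2$ and the other output weights to zero. For every $M$, the network can then label positively any chosen set of at most $k$ points of $[M]$, viewed as points on the first coordinate axis, and label the rest negatively. Thus $\Pi_{\mathcal N}(M)\ge\binom Mk$. By (1), a scheme with $m$ examples gives $\Pi_{\mathcal N}(M)=O(M^m)$ as $M\to\infty$. So $m\ge k$, which is the second property.

For the third property, it suffices to obtain each of the two terms from a separate distribution. The first term follows from the lower bound of Ehrenfeucht et al. (1989) quoted in Section 7, applied to any consistent learner.

For the second term, we use a coupon collector argument as in Auer & Ortner (2007). If $C$ is large, then $n\ge\mathtt{VC}(\mathcal N)\ge W\ge3k$. Let $M=\lceil4n/\ln(n/k)\rceil$, and take the uniform distribution on $[M]$ with all labels negative. The number of unseen points has mean
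$$\mu=M(1-1/M)^n\ge Me^{-2n/M}\ge M\sqrt{k/n}\ge4k\,\frac{\sqrt{n/k}}{\ln(n/k)}\ge4k.$$
Its variance is at most $\mu$, because the events that two given points are unseen are negatively correlated. By Chebyshev's inequality, at least $k$ points are unseen with probability at least $1-16/(9\mu)\ge5/9$. In that case, a network that labels exactly $k$ unseen points positively has zero training error and risk
$$\frac kM\ge\frac{cW\log(n/W)}n.\qquad∎$$
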